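# Local Projections Discount the Future When Many Controls Are Persistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag-augmented local projections give valid confidence intervals with unit roots and at long horizons, provided the number of variables is fixed. This paper asks what they estimate when the number of persistent variables is large. In a Gaussian VAR with $k$ stochastic trends and $N$ usable observations, they estimate the true horizon-$h$ response multiplied by $(1-2k/N)^h$. The factor depends on neither the short-run dynamics nor the cointegrating relations. When $n$ series share arbitrary non-explosive dynamics, the estimand is the response of a different, stationary autoregression, which we characterize even for $n$ proportional to the sample size $T$. Over this class, the usual interval is uniformly valid if and only if $n^2h/T\to0$. We give a correction for known $k$, and show that no valid interval shrinks to a point at horizons beyond $T/\sqrt n$.

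*Keywords:* impulse response, local projection, long horizon, many controls, unit roots.

## 1 Introduction

Local projections (LP; Jordà, 2005) estimate an impulse response by regressing a future outcome on current variables. Montiel Olea and Plagborg-Møller (2021, henceforth MOPM) prove that, with one extra lag, the textbook confidence interval is valid uniformly over persistence and over horizons $h=o(T)$. Their theorem allows every variable to have a unit root, and it requires controlling for all of them. The number of variables $n$ is fixed, so in their limit a persistent control costs nothing.

In this paper we find its cost. The variation of a persistent series is concentrated at low frequencies, so partialling out many such series removes those frequencies from the data. The researcher has in effect detrended the outcome, and LP reports the impulse response of the detrended series.

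The implicit filter can be found explicitly. In a cointegrated VAR with many stochastic trends, LP discounts the true response geometrically, at a rate of twice the number of trends per observation. For series with common dynamics we allow any non-explosive roots, including near-unit, seasonal and repeated ones. LP then estimates the response of a pseudo-true autoregression whose mean lag cannot exceed the residual degrees of freedom divided by $2n$.

Inference fails well before consistency does. As $n$ grows, the condition $h/T\to0$ must be replaced by $n^2h/T\to0$, which is necessary and sufficient. With $n$ proportional to $T$, the usual ranking of biases also reverses: for random walks, LP is further from the truth than the VAR estimator at every fixed horizon.

Our results assume Gaussian innovations and let $n\to\infty$, possibly very slowly. They do not contradict the fixed-$n$ theorem of MOPM.

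**Related Literature.** Xu (2023), Montiel Olea et al. (2024) and Guo, Wang and Xu (2026) extend LP theory to infinite lag order, misspecification and overidentification, respectively. High-dimensional LP has been studied with regularization or selection under weak dependence (Adamek, Smeekes and Wilms, 2024; Cha, 2024; Gao, Liu and Peng, 2026). Hecq, Margaritella and Smeekes (2023) combine selection and lag augmentation to test Granger causality with integrated data.

The closest work concerns least-squares bias. Abadir, Hadri and Tzavalis (1999) find that the bias of nonstationary VAR coefficients is proportional to the dimension. Herbst and Johannsen (2024) derive the order-$1/T$ bias of LP under stationarity. Mikusheva and Sølvsten (2023) show that many autocorrelated controls can make OLS inconsistent, through off-diagonal sums of the projection matrix. Their mechanism also operates here, but they treat feedback that ends or decays quickly. With unit roots the feedback is permanent, and we need the off-diagonal sums at all lags together. To our knowledge, the resulting estimands and horizon thresholds are new.

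Phillips (1998) shows that many independent random walks can fit another one. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) analyze cointegration tests in large VARs, and our VAR comparison builds on both. Our proofs use the leave-one-out method (Bai and Silverstein, 2010), applied to residual projections by Dereziński et al. (2020), and an argument of Halko, Martinsson and Tropp (2011). Related fixed-point equations arise for scatter matrices (Kent and Tyler, 1991) and for stationary regressors (Lahiry and Tieplova, 2026).

**Outline.** Section 2 explains the results for random walks. Section 3 considers other procedures. Section 4 states the general results, and Section 5 concludes. The appendices contain all proofs.

## 2 Overview of the Results

**Model.** Let $y_t$ consist of $n$ independent Gaussian random walks, observed for $t=1,\dots,T$. The response of $y_{1,t+h}$ to its own innovation is 1 at every horizon. Lag-augmented LP regresses $y_{1,t+h}$ on $y_t,\dots,y_{t-p}$ using $N\equiv T-h$ observations. Let $\hat\beta(h)$ be the coefficient on $y_{1,t}$. This regression is correctly specified.

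**The Implicit Filter.** Partialling out the other series acts asymptotically like a multiple of the filter $(1-L)/(1-\phi L)$, where $L$ is the lag operator and
$$\phi=1-\frac{2n}{N-(p-1)n}.$$
This filter turns a random walk into an AR(1) with root $\phi$. Accordingly, Proposition 1 gives
$$\hat\beta(h)=\phi^h+O_p\big(\sqrt{h/N}+h\sqrt n/N\big). \tag{1}$$
With ten monthly series, forty years of data and $p=1$, the value of $\phi^h$ at two years is 0.34. Additional lags lower it further.

**Coverage.** When $nh/T$ is small, the bias is about $2nh/T$ and the standard error is about $\sqrt{h/T}$. The t-statistic therefore shifts by $2n\sqrt{h/T}$. For $n\to\infty$ and $n/T\to0$, the limits are as follows.

| Horizon | Limit of $\hat\beta(h)$ | Coverage of the 90% interval |
|---|---|---|
| $h\ll T/n^2$ | 1 | 90% |
| $h\sim T/n^2$ | 1 | 36% |
| $T/n^2\ll h\ll T/n$ | 1 | 0 |
| $h\sim\kappa T/n$ | $e^{-2\kappa}$ | 0 |
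| $T/n\ll h\ll T/\sqrt n$ | 0 | 0 |

## 3 Comparison With Other Inference Procedures

**Autoregressive Estimation.** LP is usually preferred to the VAR for its lower bias (Montiel Olea et al., 2025). Take the model of Section 2 with $p=1$, $n/T\to r\in(0,1/2)$ and $h$ fixed. LP converges to $(1-2r)^h$. Proposition 4 in Appendix C shows that the least-squares VAR estimate converges to
$$\int(1-\lambda)^h\,dW_r(\lambda)\ \ge\ \Big(\frac{1-r}{1+r}\Big)^h\ >\ (1-2r)^h,$$
where $W_r$ is a Wachter distribution. For small $r$, this limit eventually decays at a rate close to $(\sqrt2-1)^2r\approx0.17r$, against $2r$ for LP.

**Arbitrary Procedures.** No method can recover the full range $h=o(T)$. Suppose $y_{1,t}$ error-corrects slowly toward an unknown combination of the other random walks. Its own innovations are then transitory, yet the data can closely resemble $n$ independent random walks. Proposition 5 shows that, if $h\gg T/\sqrt n$, every uniformly valid 90% interval must contain almost all of $[0,1]$ with limiting probability at least 55% when the data are random walks.

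## 4 General Theory for the VAR($p$) Model

### 4.1 Model and Inference Procedure

Consider the $n$-dimensional model
$$y_t=\sum_{\ell=1}^pA_\ell y_{t-\ell}+u_t,\qquad u_t\overset{iid}{\sim}\mathcal N(0,\Sigma),\qquad y_t=0\text{ for }t\le0.$$
The lag length $p\ge1$ is fixed. The dimension, the parameters and the horizon $h\ge1$ may all vary with $T$.

Let $\beta_1(h)\in\mathbb R^n$ collect the responses of $y_{1,t+h}$ to $u_t$, and let $\xi_t\equiv\sum_{\ell=1}^h\beta_1(h-\ell)'u_{t+\ell}$. The estimator $\hat\beta_1(h)$ is the coefficient on $y_t$ in the regression of $y_{1,t+h}$ on $y_t$ and $X_t\equiv(y_{t-1}',\dots,y_{t-p}')'$, for $t\le N$. Let $\hat\xi_t$ be its residuals. Let $\hat u_t$ be the residuals from regressing $y_t$ on $X_t$, and $\hat\Sigma\equiv N^{-1}\sum\hat u_t\hat u_t'$. The MOPM interval for $\nu'\beta_1(h)$ is
$$\hat C\equiv\big[\nu'\hat\beta_1(h)\pm z_{1-\alpha/2}\,\hat s\big],\qquad \hat s^2\equiv N^{-2}\sum_{t=1}^N\hat\xi_t^2(\nu'\hat\Sigma^{-1}\hat u_t)^2.$$

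### 4.2 Assumptions

We study two classes of models. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 1 (common dynamics).** *$I_n-\sum_\ell A_\ell z^\ell=a(z)I_n$ and $\Sigma=I_n$, where the scalar polynomial $a$ has no zeros in $|z|<1$. Moreover, $n\to\infty$ and $(p+1)n\le(1-\delta)N$ for a fixed $\delta\in(0,1)$.*

Under Assumption 1 we take $\nu=e_1$ and write $\beta(h)$ and $\hat\beta(h)$ for the own response and its estimate. Thus $1/a(z)=\sum_\ell\beta(\ell)z^\ell$. Set
$$B_1\equiv\sum_{\ell=0}^{h-1}|\beta(\ell)|,\qquad B_2^2\equiv\sum_{\ell=0}^{h-1}\beta(\ell)^2,\qquad \tau\equiv\frac{N-(p+1)n}{2n}.$$

**Definition 1.** *The pseudo-true polynomial is the real polynomial $b$ of degree at most $p$, with $b(0)=1$ and no zeros in $|z|\le1$, such that for some $\sigma^2>0$*
$$\tau|b(z)|^2+\operatorname{Re}\{z\dot b(z)\overline{b(z)}\}=\frac{N\sigma^2}{2n}|a(z)|^2,\qquad|z|=1. \tag{2}$$
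*Here $\dot b$ is the derivative. The pseudo-true responses are defined by $1/b(z)=\sum_\ell\beta^*(\ell)z^\ell$.*

The second class allows general cross-variable dynamics and cointegration.

**Assumption 2 ($k$ stochastic trends).** *For fixed $C>0$ and $\epsilon\in(0,1)$, there is a nonsingular $R$ with $\Sigma=RR'$ such that, with $\varepsilon_t\equiv R^{-1}u_t$:*

i) *$X_t$ is a nonsingular linear transformation of $(w_{t-1}',s_{t-1}')'$. Here $w_t$ cumulates the first $k$ entries of $\varepsilon_1,\dots,\varepsilon_t$, and $s_t=\sum_{\ell=0}^{t-1}\Psi_\ell\varepsilon_{t-\ell}$, with $\|\Psi_\ell\|\le C(1-\epsilon)^\ell$ and $\sum_\ell\Psi_\ell\Psi_\ell'\succeq I/C$.*

ii) *The responses $\theta(\ell)\equiv R'\beta_1(\ell)$ satisfy $\|\theta(\ell)-\theta_\infty\|\le C(1-\epsilon)^\ell$, where $\theta_\infty$ is zero outside its first $k$ entries. Both $\|\theta(0)\|$ and $\|\theta_\infty\|$ lie in $[1/C,C]$.*

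iii) *$n\to\infty$, $k\ge n/C$, and $n\log^4N/N\to0$.*

Every I(1) VAR with $k$ common trends has a representation of the form in (i). The restriction is that its constants do not deteriorate as $n$ grows.

### 4.3 Main Results

**Proposition 1.** *Let Assumption 1 hold. The pseudo-true polynomial exists and is unique, and $|\beta^*(h)-\beta(h)|\le CnB_1/N$ with $C=C(p,\delta)$. If $h\le N/\sqrt n$, then*
$$\hat\beta(h)=\beta^*(h)+\frac1N\sum_{t=1}^N\xi_tu_{1,t}+O_p\Big(\frac{\sqrt n\,B_1}{N}\Big).$$

**Proposition 2.** *Let Assumption 1 hold at the horizons considered.*

i) *If $nh/N\to0$, then with $\Delta\equiv\sqrt N\{\beta^*(h)-\beta(h)\}/B_2$,*
$$P(\beta(h)\in\hat C)=\Phi(z_{1-\alpha/2}-\Delta)-\Phi(-z_{1-\alpha/2}-\Delta)+o(1).$$

ii) *For integers $\bar h_T\ge1$, we have $\inf_a\inf_{1\le h\le\bar h_T}P(\beta(h)\in\hat C)\to1-\alpha$ if and only if $n^2\bar h_T/T\to0$.*

**Proposition 3.** *Let Assumption 2 hold, and normalize $\nu'\Sigma^{-1}\nu=1$.*

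i) *If $h\le N/\sqrt n$, then*
$$\nu'\hat\beta_1(h)=\Big(1-\frac{2k}N\Big)^h\nu'\beta_1(h)+\frac1N\sum_{t=1}^N\xi_t\,\nu'\Sigma^{-1}u_t+O_p\Big(\frac{n\sqrt h+h\sqrt n}{N}\log^2N\Big).$$

ii) *If $(n^2+nh)\log^4N/N\to0$, the rescaled interval $(1-2k/N)^{-h}\hat C$ covers $\nu'\beta_1(h)$ with probability tending to $1-\alpha$.*

*Proof.* See Appendices A and B. ∎

**Remarks.**

1. Setting $z=1$ in (2) gives
$$\frac{\sum_\ell\ell\,\beta^*(\ell)}{\sum_\ell\beta^*(\ell)}=-\frac{\dot b(1)}{b(1)}\le\tau,$$
with equality exactly when $a(1)=0$. However persistent the data are, the pseudo-true mean lag is at most $\tau$.

2. If $a=1-\rho z$ with $\rho\in(0,1]$, then $b=1-\phi z$, where $\phi$ is the smaller solution of
$$2\tau/\phi+(2\tau+2)\phi=(2\tau+1)(\rho+1/\rho).$$
At $\rho=1$ this gives $\phi=\tau/(1+\tau)$, and hence (1). For fixed $\rho<1$ and small $n/N$, it gives $\phi\approx\rho(1-n/N)$.

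3. If $a=(1-z)^2$, substitution in (2) verifies that
$$b(z)=1-\frac{4\tau}{2\tau+3}z+\frac{2\tau(2\tau+1)}{(2\tau+3)(2\tau+4)}z^2.$$
This is the denominator of Thiran's (1971) maximally flat delay filter. Its zeros are complex, so LP reports a damped cycle although the true response grows linearly.

4. In Proposition 3(ii), $k$ can be replaced by any $\hat k\in[0,n]$ with $\hat k-k=o_p(\sqrt{N/h})$. The cointegrating vectors are not needed.

## 5 Conclusion and Directions for Future Research

Each stochastic trend among the controls lowers an LP estimate by about $2/T$ per period of the horizon.

**Recommendations for Applied Practice.** In a levels specification with $k$ trends, $2kh/T$ measures the attenuation of a permanent response. The quantity $2k\sqrt{h/T}$ benchmarks the resulting shift in the t-statistic. Both should be checked before a decaying estimate is read as evidence that a shock is transitory.

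**Directions for Future Research.** Our correction covers exact unit roots and well-separated stationary roots. We do not have one that is uniform over the roots in between. We also leave open what is attainable between horizons $T/n$ and $T/\sqrt n$, the extension to non-Gaussian innovations, and the accuracy of the approximations for small $n$.

## Appendix A: Proofs of Propositions 1 and 2

**Notation.** Let $r\equiv n/N$. Constants $c,C$ and the symbols $\lesssim,\asymp$ depend only on $p$, $\delta$ and the order of any moment involved. We write $\|\cdot\|_F$ for the Frobenius norm, $\mu_j(\cdot)$ for the $j$-th largest singular value, and $\circ$ for the entrywise product. Unlabelled integrals are over the unit circle with total mass one. We repeatedly use that, for a standard Gaussian vector $x$, every fixed moment norm of $x'Kx-\operatorname{tr}K$ is $O(\|K\|_F)$.

Let $\mathcal P$ be the real polynomials of degree at most $p$. Given $(b,\sigma^2)$ from Lemma A.2 below, define
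$$m\equiv\sigma^2|a|^2/|b|^2,\qquad\langle f,g\rangle\equiv\sigma^2\int f\bar g/|b|^2,\qquad\|f\|_b^2\equiv\langle f,f\rangle.$$
Choose an orthonormal basis $q_0,\dots,q_p$ of $\mathcal P$ such that $q_1,\dots,q_p$ vanish at zero. Let $S$ be the $N\times N$ lag matrix and $D_i\equiv\sqrt r\,q_i(S)a(S)^{-1}$.

Let $\mathbf u_j\in\mathbb R^N$ stack the first $N$ innovations of series $j$. Its current value and lags span the same space as $Z_j\equiv[D_0\mathbf u_j,\dots,D_p\mathbf u_j]$. Let $M$ be the residual projection for all the $Z_j$. Let $M_j$ be the residual projection for all but $Z_j$, and $P_j\equiv I-M_j$. Note that $M_j$ is independent of series $j$.

**Proof of Proposition 1.** Since $1/b$ is analytic on the closed disc, for polynomials $q$ and for $\ell\ge0$, $i\ge1$,
$$\langle q,b\rangle=\sigma^2q(0),\qquad\langle z^{-\ell}b,q_i\rangle=0,\qquad\langle z^{-h},b\rangle=\sigma^2\beta^*(h).$$
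By Lemma A.2(ii), $\|a-b\|_b^2=\int m-\sigma^2\lesssim r$ and $\int(1-m)\lesssim r$. Hence
$$|\langle z^{-\ell}a,q_i\rangle|\lesssim\sqrt r\quad(\ell\ge0,\ i\ge1),\qquad|\langle z^{-\ell}a,a\rangle|\lesssim r\quad(\ell\ge1). \tag{A.1}$$

Put $\zeta(z)\equiv\sum_{\ell=1}^h\beta(h-\ell)z^{-\ell}$. For $i=1,\dots,p$, let $g_i\equiv\langle a,q_i\rangle=O(\sqrt r)$ and $d_i\equiv\langle a\zeta,q_i\rangle=O(\sqrt rB_1)$. Then $b=a-\sum_ig_iq_i$. Moreover, $z^{-h}-a\zeta$ is a polynomial with constant term $\beta(h)$. Therefore
$$\langle a,a\rangle-g'g=\sigma^2,\qquad\langle a\zeta,a\rangle-g'd=\langle a\zeta,b\rangle=\sigma^2\{\beta^*(h)-\beta(h)\}. \tag{A.2}$$
Together with (A.1), this gives $|\beta^*(h)-\beta(h)|\lesssim rB_1$.

Write $u\equiv\mathbf u_1$ and $X\equiv[D_1u,\dots,D_pu]$, which spans the own lags. The vector $\xi$ is the image of the $T$ innovations of series 1 under a matrix of norm at most $B_1$. Conditionally on $M_1$, each left-hand side below is a Gaussian quadratic form. Lemma A.4 gives its mean. Lemma A.3 and $\|P_1\|_F\lesssim\sqrt n$ bound its fluctuation. By (A.1), replacing $N-\ell$ by $N$ in Lemma A.4 costs $O(hr)=O(\sqrt n)$. Thus
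$$\begin{aligned}
X'M_1X&=nI+O_p(\sqrt n),\\
X'M_1u&=N\sqrt r\,g+O_p(\sqrt n),\\
X'M_1\xi&=N\sqrt r\,d+O_p(\sqrt nB_1),\\
u'M_1u&=N\langle a,a\rangle+O_p(\sqrt N),\\
-u'P_1\xi&=N\langle a\zeta,a\rangle+O_p(\sqrt nB_1).
\end{aligned}$$
The last line uses $E(u'\xi)=0$.

The residual of $y_{1,t}$ on all other regressors is $\tilde u\equiv M_1(u-X\hat\pi)$, where $\hat\pi\equiv(X'M_1X)^{-1}X'M_1u=O_p(1)$. By (A.2),
$$\tilde u'\tilde u=N\sigma^2+O_p(\sqrt N),\qquad\tilde u'\xi=u'\xi+N\sigma^2\{\beta^*(h)-\beta(h)\}+O_p(\sqrt nB_1).$$
The Frisch–Waugh theorem gives $\hat\beta(h)-\beta(h)=\tilde u'\xi/\tilde u'\tilde u$. The expansion follows, because $\operatorname{Var}(u'\xi)=NB_2^2$ and $\sigma^{-2}=1+O(r)$. ∎

**Proof of Proposition 2.** First let $h\le N/\sqrt n$. We have $\hat s=\|\hat\xi\circ\tilde u\|/\tilde u'\tilde u$ and
$$u-\tilde u=P_1u+M_1X\hat\pi,\qquad\xi-\hat\xi=P_1\xi+M_1X\hat\eta+\{\hat\beta(h)-\beta(h)\}\tilde u,$$
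where $\hat\eta\equiv(X'M_1X)^{-1}X'M_1\xi=O_p(B_1)$.

Centered jointly Gaussian vectors satisfy $E\|x\circ x^\dagger\|^2\le3\max_t\operatorname{Var}(x_t^\dagger)\,E\|x\|^2$. Given $M_1$, the vectors $P_1u$, $P_1\xi/B_1$ and $M_1D_iu$ have expected squared norm $O_p(n)$. The vectors $M_1u$, $M_1D_iu$ and $\xi/B_2$ have largest coordinate variance $O_p(1)$. In particular $\|\tilde u\circ\tilde u\|=O_p(\sqrt N)$. Since $\hat\beta(h)-\beta(h)=O_p(rB_1+B_2/\sqrt N)$,
$$\|\hat\xi\circ\tilde u-\xi\circ u\|\le\|(\xi-\hat\xi)\circ\tilde u\|+\|\xi\circ(u-\tilde u)\|=O_p(\sqrt nB_1).$$
The variables $\xi_t^2u_{1,t}^2/B_2^2$ are $h$-dependent with mean one and bounded variance, so their average tends to one. Hence
$$\hat s=\frac{B_2}{\sigma^2\sqrt N}\{1+o_p(1)\}+O_p(\sqrt nB_1/N). \tag{A.3}$$

(i) If $nh/N\to0$, then $\sigma^2\to1$. Since $B_1\le\sqrt hB_2$, the remainders in Proposition 1 and (A.3) are $o_p(B_2/\sqrt N)$. The quadratic form $u'\xi$ has eigenvalues of size at most $B_1$, which is negligible relative to its standard deviation $\sqrt NB_2$. It is therefore asymptotically normal. Thus $\{\hat\beta(h)-\beta^*(h)\}/\hat s\to_d\mathcal N(0,1)$ and $\sqrt N\hat s/B_2\to_p1$, which gives (i).

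(ii) Sufficiency follows from (i) and $|\Delta|\lesssim n\sqrt{h/N}$, applied along arbitrary sequences of $(a,h)$. For necessity, suppose $n^2\bar h_T/T\ge\kappa>0$ along a subsequence. Take $a=1-z$ and $h=\lceil\kappa T/n^2\rceil\le\bar h_T$, and pass to a further subsequence on which $n/T$ converges.

If the limit is zero, (i) applies with $\liminf|\Delta|\ge2\sqrt\kappa$. Otherwise $h=1$ eventually, and $\phi$ is bounded away from one. Then $\hat\beta(1)-\phi\to_p0$ and $\hat s\to_p0$, so coverage tends to zero. ∎

For $q\in\mathcal P$, let $F_q$ be the decreasing rearrangement of $|q/a|$ on $(0,1)$, and let $R_q(s)\equiv\int_s^1F_q(x)^2dx$. Put $s_+\equiv(p+1)r(1+\delta/2)\le1-\delta/2$.

**Lemma A.1 (Doubling).** *For $0<s\le t\le1-\delta/4$, we have $F_q(s)\lesssim(t/s)^pF_q(t)$. Consequently, $R_q(r/8)\lesssim R_q(s_+)$.*

*Proof.* We use the Turán–Nazarov inequality (Nazarov, 1993): if $f\in\mathcal P$, $J$ is an arc and $E\subset J$ has positive measure, then $\sup_J|f|\le(C|J|/|E|)^p\sup_E|f|$.

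Let $\lambda=F_q(t)$. The set $\{|q|>\lambda|a|\}$ has measure at most $t$ and consists of at most $2p$ arcs. Enlarge one of them to an arc $J$ of length $\min(2t,1)$. On at least a fraction $\delta/4$ of $J$ we have $|q|\le\lambda|a|$, so $\sup_J|q|\lesssim\lambda\sup_J|a|$.

For $x\ge1$, it follows that $|a|\lesssim\sup_J|a|/x$ on $E=J\cap\{|q|>x\lambda|a|\}$. The inequality applied to $a$ gives $|E|\lesssim tx^{-1/p}$. Summing over the arcs proves the first claim.

For the second, take $t=s_+(1+\delta/4)$. Then
$$R_q(r/8)-R_q(s_+)\le s_+F_q(r/8)^2\lesssim(t-s_+)F_q(t)^2\le R_q(s_+).\qquad∎$$

For a basis $v=(v_0,\dots,v_p)'$ of $\mathcal P$ and a real matrix $\Lambda\succ0$, define
$$m_\Lambda\equiv\frac{|a|^2}{|a|^2+r\,v^*\Lambda^{-1}v},\qquad\mathcal T(\Lambda)\equiv\int\frac{vv^*}{|a|^2+r\,v^*\Lambda^{-1}v}.$$
The map $\mathcal T$ is real, monotone and equivariant under changes of basis.

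**Lemma A.2 (Pseudo-true model).**

i) *Equation (2) has a unique solution $(b,\sigma^2)$.*

ii) *$0\le m\le1$, $\int(1-m)=(p+1)r$, and $e^{-Cr}\le\sigma^2\le1$. For $q\in\mathcal P$, we have $rm|q/a|^2\le\|q\|_b^2$, and $R_q(s)\asymp\|q\|_b^2$ for $r/8\le s\le s_+$.*

iii) *In an orthonormal basis, $m_I=m$ and $\|\Lambda-I\|\lesssim\|\Lambda-\mathcal T(\Lambda)\|/\min\{1,\lambda_{\min}(\Lambda)\}$.*

*Proof. Existence.* In the monomial basis, maximize
$$r\log\det K-\int\log(|a|^2+r\,v^*Kv)$$
over $K\succ0$. The integral is at least $\int\log|a|^2=0$. It is also at least $\log\{r\lambda_{\max}(K)\}-C$, because $\int\log|q|$ is bounded below over unit coefficient vectors. Since $(p+1)r<1$, the objective tends to $-\infty$ as $K$ leaves compact subsets of the cone. A maximizer exists, and its first-order condition is $\Lambda=\mathcal T(\Lambda)$ for $\Lambda=K^{-1}$.

At a fixed point, Fejér–Riesz factorization gives $|a|^2+rv^*\Lambda^{-1}v=|b|^2/\sigma^2$ with $b\in\mathcal P$, $b(0)=1$ and no zeros in the closed disc. Then $\Lambda$ is the Gram matrix of $\langle\cdot,\cdot\rangle$. For this weight, the orthonormal polynomial of degree $p+1$ is $z^{p+1}b(1/z)/\sigma$. The Christoffel–Darboux formula therefore gives
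$$\sigma^2v^*\Lambda^{-1}v=\lim_{s\uparrow1}\frac{|b(sz)|^2-s^{2p+2}|b(z/s)|^2}{1-s^2}=(p+1)|b|^2-2\operatorname{Re}(z\dot b\bar b).$$
Substitution yields (2). Conversely, the same identity shows that the Gram matrix of any solution of (2) is a fixed point, which determines that solution. We prove (ii) and (iii) for any solution. Uniqueness then follows from (iii).

*Part (ii).* In an orthonormal basis, $1-m=rm\,v^*v/|a|^2$. This gives $0\le m\le1$, the value of $\int(1-m)$, and, by Cauchy–Schwarz, the pointwise bound.

Now $\|q\|_b^2=\int m|q/a|^2$ is at least $R_q((p+1)r)$ by rearrangement. By the pointwise bound, a set of measure $r/2$ carries at most half of this integral, so $\|q\|_b^2\le2R_q(r/2)$. Lemma A.1 gives $R_q(s)\asymp\|q\|_b^2$.

Next, $\log\sigma^2=\int\log m$. By Markov's inequality, $\{m<\delta/4\}$ has measure at most $s_+$. Off this set, $-\log m\lesssim1-m$. By Lemma A.1 with $q=b$, the integral of $-\log m$ over the set is at most $\int_0^{s_+}\log\{C(s_+/s)^{2p}\}ds\lesssim r$.

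*Part (iii).* The bound on the measure of $\{m<\delta/4\}$ also gives
$$\int m^2|q/a|^2\gtrsim R_q(s_+)\gtrsim\|q\|_b^2.$$
Writing $m=1/(1+x)$, we have $m_{tI}=t/(t+x)$. Thus $m_{tI}\le tm-(t-1)m^2$ for $t\ge1$, and $m_{tI}\ge tm+t(1-t)m^2$ for $t\le1$. Consequently,
$$\mathcal T(tI)\preceq\{t-c(t-1)\}I\quad(t\ge1),\qquad\mathcal T(tI)\succeq\{t+ct(1-t)\}I\quad(t\le1).$$
Take $t$ to be the largest eigenvalue of $\Lambda$ if it exceeds one, and the smallest if it is below one. Monotonicity of $\mathcal T$, evaluated at the corresponding eigenvector, proves the claim. ∎

**Lemma A.3 (Residual norms).** *Let $n$ be large and $D=\sum_ix_iD_i$ with $\|x\|=1$. Then $\sum_{j>n/4}\mu_j(D)^2\lesssim n$, and $\|MD\|_F^2\gtrsim n$ surely. In every fixed moment, $\|M_jD\|=O(1)$ and $\|M_jD\|_F=O(\sqrt n)$.*

*Proof.* Let $q=\sum_ix_iq_i$. The matrix $S_\vartheta\equiv S+e^{\mathrm i\vartheta}e_1e_N'$ is unitary, and its eigenvalues are the $N$-th roots of $e^{\mathrm i\vartheta}$. For almost every $\vartheta$, replacing $S$ by $S_\vartheta$ changes $D$ by a matrix of rank at most $2p$. Averaging over $\vartheta$ shows that the number of singular values of $D/\sqrt r$ above $\lambda$ is within $2p$ of $N|\{|q/a|>\lambda\}|$. Integrating over $\lambda$,
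$$nR_q\Big(\frac{k+2p}N\Big)\le\sum_{j>k}\mu_j(D)^2\le nR_q\Big(\frac{k-2p}N\Big).$$
The first two claims follow from Lemma A.2(ii) and the Eckart–Young theorem.

For the others, we follow Halko et al. (2011). Write $D=U_1G_1V_1'+U_2G_2V_2'$, where $G_1$ holds the $\lfloor n/2\rfloor$ largest singular values. The first claim gives $\|G_2\|\lesssim1$ and $\|G_2\|_F\lesssim\sqrt n$. Let $\Omega_i\equiv V_i'[\mathbf u_l]_{l\ne j}$, which are standard Gaussian matrices with $n-1$ columns. Since $M_jD\mathbf u_l=0$ for $l\ne j$,
$$M_jU_1G_1=-M_jU_2G_2\Omega_2\Omega_1^+.$$
In every fixed moment, the standard Gaussian bounds give $\|\Omega_1^+\|=O(n^{-1/2})$, $\|G_2\Omega_2\|=O(\sqrt n\|G_2\|+\|G_2\|_F)$ and $\|G_2\Omega_2\|_F=O(\sqrt n\|G_2\|_F)$. ∎

**Lemma A.4 (The controls act as a filter).** *We have $\operatorname{tr}(D_i'M_1D_k)=n\,\mathbb 1(i=k)+O_p(\sqrt n)$. If $(V,f)$ is $(I,a)$ or $(D_i,\sqrt r\,q_i)$, and $\sum_{\ell=0}^N|c_\ell|\le1$, then*
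$$\operatorname{tr}\Big(V'M_1\sum_\ell c_\ell S'^\ell\Big)=\sum_\ell c_\ell(N-\ell)\langle z^{-\ell}a,f\rangle+O_p(\sqrt n).$$

*Proof. Step 1: Concentration.* Define $\Lambda_{ik}\equiv n^{-1}E\operatorname{tr}(D_i'MD_k)$. Lemma A.3 gives $cI\preceq\Lambda\preceq CI$.

The matrix $M_j-M$ projects onto at most $p+1$ dimensions within the range of $M_j$. So $\operatorname{tr}\{D_i'(M_j-M)D_k\}=O(1)$ in every fixed moment. The Efron–Stein inequality then gives $\operatorname{Var}\operatorname{tr}(D_i'MD_k)\lesssim n$.

Let $\Gamma_j\equiv Z_j'M_jZ_j$. Its conditional mean given $M_j$ is at least $cnI$, and its deviation from that mean is $O(\sqrt n)$ in $L^4$. Hence $\Gamma_j=n\Lambda+O(\sqrt n)$ in $L^2$. With probability $1-O(1/n)$, we have $\Gamma_j\succeq cnI/2$ for all $j$. On this event the regressors have full rank, and Frisch–Waugh gives
$$I-M=\sum_{j=1}^nM_jZ_j\Gamma_j^{-1}Z_j'. \tag{A.4}$$

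*Step 2: A deterministic substitute for $M$.* Put $Q\equiv\{I+\sum_{i,k}(\Lambda^{-1})_{ik}D_iD_k'\}^{-1}$. Since $Q\preceq(I+cD_iD_i')^{-1}$, Lemma A.3 implies $\|Q^{1/2}D_i\|\lesssim1$ and $\|Q^{1/2}D_i\|_F\lesssim\sqrt n$.

Let each of $U,V$ be one of the $D_i$ or a deterministic contraction. By (A.4),
$$\operatorname{tr}\{V'(I-M)QU\}=\sum_j\operatorname{tr}(\Gamma_j^{-1}\Theta_j),\qquad\Theta_j\equiv Z_j'QUV'M_jZ_j.$$
Entry $(k,i)$ of $\Theta_j$ is a quadratic form in $\mathbf u_j$ with matrix
$$(D_k'Q^{1/2})(Q^{1/2}U)(V'M_j)(M_jD_i).$$
In every fixed moment, all four factors have norm $O(1)$, and the outer two have Frobenius norm $O(\sqrt n)$. So in $L^2$ we have $\Theta_j=O(n)$ and $\Theta_j=\Theta+O(\sqrt n)$, where $\Theta_{ki}\equiv\operatorname{tr}(D_k'QUV'MD_i)$.

By Step 1 and Cauchy–Schwarz, the sum over $j$ equals $\operatorname{tr}(\Lambda^{-1}\Theta)+O_p(\sqrt n)$. By the definition of $Q$, $\operatorname{tr}(\Lambda^{-1}\Theta)=\operatorname{tr}\{V'M(I-Q)U\}$. Cancelling $\operatorname{tr}(V'MQU)$ yields
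$$\operatorname{tr}(V'MU)=\operatorname{tr}(V'QU)+O_p(\sqrt n). \tag{A.5}$$
Replacing $M$ by $M_1$ costs $O_p(1)$.

*Step 3: Identifying $\Lambda$.* Replace $S$ by $S_\vartheta$, and transposes by adjoints, in $D_i'QD_k$ and in $V'Q$ for $V\in\{I,D_i\}$. The changes have bounded rank and bounded norm. Their traces against any contraction are therefore $O(1)$. The average over $\vartheta$ of a bounded function of $S_\vartheta$ is the Toeplitz matrix with that function as its symbol. Hence
$$\operatorname{tr}(D_i'QD_k)=n\mathcal T(\Lambda)_{ik}+O(1),\qquad\operatorname{tr}(V'QS'^\ell)=(N-\ell)\int m_\Lambda\overline{(f/a)}\,z^{-\ell}+O(1).$$
Step 1 and (A.5) now show that the deterministic matrix $\Lambda-\mathcal T(\Lambda)$ is $O(n^{-1/2})$. Lemma A.2(iii) gives $\Lambda=I+O(n^{-1/2})$, which proves the first claim.

It also gives $|m_\Lambda-m|\lesssim n^{-1/2}m(1-m)$. Since $m|f/a|\le1$, replacing $m_\Lambda$ by $m$ costs $O(Nrn^{-1/2})=O(\sqrt n)$. Applying (A.5) with $U=\sum_\ell c_\ell S'^\ell$ proves the second claim. ∎

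## Appendix B: Proof of Proposition 3

**Notation.** Here $\lesssim$ denotes an $O_p$ bound. Let $E_\ell$, $W$ and $Y$ have rows $\varepsilon_{t+\ell}'$, $w_{t-1}'$ and $s_{t-1}'$ for $t\le N$, with $\varepsilon_t=0$ for $t\le0$. Then
$$Y=\sum_{\ell\ge0}E_{-\ell-1}\Psi_\ell',\qquad\xi=\sum_{\ell=1}^hE_\ell\theta(h-\ell).$$
The matrix $W$ consists of the first $k$ columns of $HE_0$, where $H\equiv S(I-S)^{-1}$ has singular values $\mu_j(H)\asymp N/j$ for $j<N$.

Let $P_W$ project onto $W$, let $P_\perp$ project onto $(I-P_W)Y$, and put $\hat E\equiv(I-P_W-P_\perp)E_0$. With the unit vector $\omega\equiv R^{-1}\nu$,
$$\nu'\{\hat\beta_1(h)-\beta_1(h)\}=\omega'(\hat E'\hat E)^{-1}\hat E'\xi.$$

**Step 1: Norm bounds.** For a standard Gaussian matrix $G$ with $n$ columns and a fixed matrix $K$, the Hanson–Wright inequality and a net argument give
$$E\|G'KG-\operatorname{tr}(K)I\|\le C(\sqrt n\|K\|_F+n\|K\|). \tag{B.1}$$
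Applying this to each $E_\ell'E_j$ and summing,
$$\|E_0'E_0-NI\|+\|Y'E_0\|+\Big\|Y'Y-N\sum_\ell\Psi_\ell\Psi_\ell'\Big\|\lesssim\sqrt{Nn}.$$
For $j\le0$, the vectors $\varepsilon_{t+j}\xi_t$ are serially uncorrelated. Hence $\|E_0'\xi\|+\|Y'\xi\|\lesssim\sqrt{Nnh}$. Also $\|\xi\|\lesssim\sqrt{Nh}$.

Let $\Pi$ project onto the leading $2n$ left singular vectors of $H$. With probability tending to one, $W'W\succeq W'\Pi W\succeq c(N^2/n)I$. On that event,
$$\|P_WE_\ell\|\le\|\Pi E_\ell\|+C\frac{\sqrt n}N\|E_0'H'(I-\Pi)E_\ell\|.$$
The operator, Frobenius and nuclear norms of $H'(I-\Pi)$ are $O(N/n)$, $O(N/\sqrt n)$ and $O(N\log N)$. By (B.1), the right-hand side has expectation $O(\sqrt n\log N)$, uniformly in $\ell$. Therefore, for any deterministic coefficients $K_\ell$,
$$\Big\|P_W\sum_\ell E_\ell K_\ell\Big\|\lesssim\sqrt n\log N\sum_\ell\|K_\ell\|. \tag{B.2}$$

**Step 2: Removing the stationary controls.** By Step 1, $Y'(I-P_W)Y\succeq cNI$ with probability tending to one. It follows that
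$$\|P_\perp E_0\|\lesssim\sqrt n+\frac{n\log^2N}{\sqrt N}\lesssim\sqrt n,\qquad\|P_\perp\xi\|\lesssim\sqrt{nh}\log N.$$
Hence $\|\hat E'\hat E/N-I\|\lesssim\sqrt r$ and $\|\hat E'\xi\|\lesssim\sqrt{Nnh}\log N$. Consequently,
$$\nu'\{\hat\beta_1(h)-\beta_1(h)\}=N^{-1}\omega'E_0'(I-P_W)\xi+O_p(r\sqrt h\log N). \tag{B.3}$$

**Step 3: The trends.** Let $\varrho$ be the order of the remainder in part (i), and let $\phi_k\equiv1-2k/N$. Rotate the first $k$ shocks so that $\theta_\infty=\bar\theta e_1$. Put $\xi^\circ\equiv\sum_{\ell=1}^hE_\ell e_1$. By (B.2), replacing $\xi$ by $\bar\theta\xi^\circ$ in $\omega'E_0'P_W\xi$ costs $O_p(n\log^2N)$.

Split the vector $x\equiv E_0'P_W\xi^\circ$ into three blocks.

- Given the first $k$ shocks, the entries beyond $k$ are independent centered normals with standard deviation $\|P_W\xi^\circ\|\lesssim h\sqrt n\log N$.
- Entries $2,\dots,k$ form a rotation-invariant vector of norm $O_p(hn\log^2N)$. Its inner product with a fixed unit vector is $O_p(h\sqrt n\log^2N)$.
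- For the first entry, consider the $k$-dimensional random walk $w_t$ by itself, with one lag. Both (B.3) and Proposition 1 apply to its own-response estimator. Comparing them gives $x_1/N=1-\phi_k^h+O_p(\varrho)$.

Thus $N^{-1}\omega'E_0'P_W\xi=(1-\phi_k^h)\,\omega'\theta_\infty+O_p(\varrho)$. We also have $(1-\phi_k^h)\|\theta(h)-\theta_\infty\|=O(r)$, $\omega'\theta(h)=\nu'\beta_1(h)$ and $\omega'\varepsilon_t=\nu'\Sigma^{-1}u_t$. Part (i) follows from (B.3).

**Step 4: Standard errors.** We first claim that, uniformly over $v$ in the span of $[E_0,W,Y]$,
$$\max_t|v_t|\lesssim\sqrt{r\log N}\,\|v\|. \tag{B.4}$$
By Step 1, the canonical correlations between the three blocks tend to zero, so it suffices to check each block. For $E_0$ and $Y$, the largest squared row norm is $O_p(n\log N)$ and the Gram matrix is at least $cNI$.

For $W$, let $\bar w_t$ average $j=\lfloor N/n\rfloor$ consecutive rows that include $w_t$. Then $\max_t\|w_t-\bar w_t\|^2\lesssim N\log N$, and
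$$|\gamma'w_t|\le j^{-1/2}\|W\gamma\|+\|\gamma\|\,\|w_t-\bar w_t\|.$$
Since $\|\gamma\|\lesssim\sqrt n\|W\gamma\|/N$ uniformly in $\gamma$, (B.4) follows.

Now $\hat s=\|\hat\xi\circ\hat v\|/N$, where $\hat v\equiv\hat E(\hat E'\hat E/N)^{-1}\omega$. Steps 1 and 2 give
$$\|\hat v-E_0\omega\|\lesssim\sqrt n\log N,\qquad\|\hat\xi-\xi\|\lesssim h\sqrt n\log N.$$
Under the condition in (ii), applying (B.4) to $\hat v-E_0\omega$ gives $\max_t|\hat v_t|\lesssim\sqrt{\log N}$. Also $\max_t|\xi_t|\lesssim\sqrt{h\log N}$. Therefore
$$\|\hat\xi\circ\hat v-\xi\circ E_0\omega\|\lesssim h\sqrt n\log^{3/2}N=o(\sqrt{Nh}).$$

Assumption 2(ii) gives $\operatorname{Var}(\xi_t)\asymp h$, and $\varrho=o(\sqrt{h/N})$. The law of large numbers for $h$-dependent variables gives $N\hat s^2/\operatorname{Var}(\xi_t)\to_p1$. The quadratic form $\omega'E_0'\xi$ has variance $N\operatorname{Var}(\xi_t)$ and eigenvalues $O(h)$, so it is asymptotically normal. Hence $\{\nu'\hat\beta_1(h)-\phi_k^h\nu'\beta_1(h)\}/\hat s\to_d\mathcal N(0,1)$, which proves (ii). ∎

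## Appendix C: Comparison of Inference Procedures

In this appendix, $S$ and $H$ are $T\times T$.

### C.1 The Least-Squares VAR

Let $y_t$ consist of $n$ independent standard Gaussian random walks, with $n/T\to r\in(0,1/2)$. Onatski and Wang (2018) prove that the empirical distribution of the squared canonical correlations between $y_{t-1}$ and $u_t$ converges to the Wachter law $W_r$ with parameters $r/(1+r)$ and $2r/(1+r)$. This law has mean $2r/(1+r)$, and its support has lower edge $r(\sqrt2+\sqrt{1-r})^{-2}$. The claims in Section 3 follow from these facts, Jensen's inequality and the next result.

**Proposition 4.** *For fixed $h$, the least-squares VAR(1) estimator satisfies $(\hat A^h)_{11}\to_p\int(1-\lambda)^h\,dW_r(\lambda)$.*

*Proof.* Let $E$ and $W=HE$ have rows $u_t'$ and $y_{t-1}'$, and let $\mathcal E$ be the span of $E$. With probability tending to one, $W'W\succeq cTI$, so $\|\hat A\|=O_p(1)$. By orthogonal invariance, $(\hat A^h)_{11}=n^{-1}\operatorname{tr}\hat A^h+o_p(1)$.

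The cyclic forward shift $O_0$ satisfies $O_0W=W+E-e_Ty_T'$. So $\hat A'$ is similar to the compression of $O_0$ to the span of $W$, plus a rank-one matrix of norm $O_p(1)$. Thus $\operatorname{tr}\hat A^h=\operatorname{tr}(P_WO_0)^h+O_p(1)$.

Following Bykhovskaya and Gorin (2022), we replace $O_0$ by a Haar orthogonal matrix. Draw one independently of $E$, and conjugate it so that its invariant planes match those of $O_0$ in order of angle. Call the result $O$. Its eigenvalues equidistribute, so $O-O_0$ is a matrix of bounded rank plus one of norm $o_p(1)$. Since $\mathcal E$ is uniformly distributed, $(O,\mathcal E)$ is a joint rotation of an independent Haar matrix and uniform subspace.

Let $\mathcal W\equiv\{v:(O-I)v\in\mathcal E\}$. A vector in $\mathcal W\cap\mathcal E^\perp$ must be fixed by $O$, and so is zero almost surely. Hence $\dim\mathcal W=n$, and $P_{\mathcal E}$ maps $\mathcal W$ bijectively onto $\mathcal E$.

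Fix $\epsilon>0$. Consider the vectors $v$ in the span of $W$ such that $(O_0-I)v\in\mathcal E$, the bounded-rank term annihilates $v$, and $(O-O_0)v$ is orthogonal to the eigenvectors of $O$ with eigenvalue within $\epsilon$ of 1. With probability tending to one, they form a subspace of codimension at most $C\epsilon T$. For each of them, $v-(O-I)^+(O-O_0)v$ lies in $\mathcal W$ and within $o_p(1)\|v\|/\epsilon$ of $v$. Since $\epsilon$ is arbitrary, $\|P_W-P_{\mathcal W}\|_F^2=o_p(n)$. It therefore suffices to study $n^{-1}\operatorname{tr}(P_{\mathcal W}O)^h$.

For $v\in\mathcal W$, the vectors $v$ and $Ov$ have the same component in $\mathcal E^\perp$. So $U:P_{\mathcal E}v\mapsto P_{\mathcal E}Ov$ is an orthogonal map of $\mathcal E$, and $(O-I)v=(U-I)P_{\mathcal E}v$. The compression of $O$ to $\mathcal W$ is thus similar to $I-J+JU$, where $J\equiv P_{\mathcal E}P_{\mathcal W}P_{\mathcal E}$ acts on $\mathcal E$ and has limiting spectrum $W_r$.

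Multiplying the Haar matrix on the left by an orthogonal map of $\mathcal E$, extended by the identity, preserves $\mathcal W$ and multiplies $U$ by that map. So $U$ is Haar and independent of $J$. Such matrices are asymptotically free (Collins and Śniady, 2006). Every word in $J$ and positive powers of $U$ that contains $U$ then has vanishing normalized trace. Only $n^{-1}\operatorname{tr}(I-J)^h$ remains. ∎

### C.2 A Limit on All Procedures

**Proposition 5.** *Let $n\to\infty$, $n\le T$ and $h\sqrt n/T\to\infty$. Suppose an interval $\mathrm{CI}$ covers $(A^h)_{11}$ with probability at least $1-\alpha-o(1)$, uniformly over Gaussian VAR(1) models with $\sup_\ell\|A^\ell\|\le3$ and $I/2\preceq\Sigma\preceq I$. Then, at $A=\Sigma=I$ and for every $\epsilon\in(0,1)$,*
$$\liminf P([\epsilon,1]\subset\mathrm{CI})\ge3/4-2\alpha.$$

*Proof.* Put $\eta\equiv\{\sqrt n/(Th)\}^{1/2}$ and $\rho\equiv1-\eta$. Then $\eta\to0$, $\rho^h\to0$ and $\eta T=o(\sqrt n)$. Let $w_t$ be the other $n-1$ random walks. Consider the alternatives
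$$y_{1,t}=\rho y_{1,t-1}+\pi'w_{t-1}+u_{1,t},\qquad\operatorname{Var}(u_{1,t})=\rho,$$
with $\pi$ drawn from $\mathcal N(0,\eta^2I/(n-1))$. They have $(A^h)_{11}=\rho^h$ and $\|A^\ell\|\le1+\|\pi\|/\eta$. So they belong to the class with prior probability tending to one.

Condition on the other series, whose law is the same in all these models, and let $W$ have rows $w_{t-1}'$. Under the mixture, $(I-\rho S)y_1$ is centered normal with covariance
$$V_W\equiv\rho I+\eta^2WW'/(n-1),\qquad V_1\equiv EV_W=\rho I+\eta^2HH'.$$
Under $A=\Sigma=I$, its covariance is $V_0\equiv(I+\eta H)(I+\eta H)'=V_1+\eta\mathbf 1\mathbf 1'$.

Let $K\equiv\eta^2V_1^{-1/2}HH'V_1^{-1/2}$. Its $j$-th eigenvalue is at most $\min\{1,C(\eta T/j)^2\}$, so $\operatorname{tr}K\le C(1+\eta T)$. The Wishart second-moment formula gives
$$E\|V_1^{-1/2}V_WV_1^{-1/2}-I\|_F^2=\frac{(\operatorname{tr}K)^2+\operatorname{tr}K^2}{n-1}\to0.$$
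Hence the expected total variation distance between $\mathcal N(0,V_W)$ and $\mathcal N(0,V_1)$ vanishes.

Next, $(I+\eta H)^{-1}\mathbf 1=(1,\rho,\rho^2,\dots)'$, so $x\equiv\eta\mathbf 1'V_0^{-1}\mathbf 1\le1/(2-\eta)$. The Kullback–Leibler divergence of $\mathcal N(0,V_1)$ from $\mathcal N(0,V_0)$ is $\{-x-\log(1-x)\}/2$, which is eventually below $1/8$. By Pinsker's inequality, the mixture is within total variation $1/4+o(1)$ of the random-walk model.

Under that model, $\mathrm{CI}$ therefore contains $\rho^h$ with probability at least $3/4-\alpha-o(1)$. It contains 1 with probability at least $1-\alpha-o(1)$. A union bound finishes the proof. ∎
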